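\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{\bf Sharp Stability Bounds for Monotone Forward-Backward Volterra Integral Equations of Hamiltonian Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Li, Wang, and Yong proved that a non-local monotonicity condition gives a coupled forward-backward Volterra integral equation with regular coefficients a unique continuous solution on every finite interval. We study how much of this survives on long horizons and for singular kernels. Our systems are of Hamiltonian type: the two kernels are adjoint, their rows and columns have $L^1$-norm at most $\kappa$, and the nonlinearities are firmly nonexpansive. For kernels bounded by one, the best stability constant in the supremum norm on $[0,T]$ has exact order $1$, $\log T/\log\log T$, or $T^{1/p_\kappa}$, according as $\kappa<1$, $\kappa=1$, or $\kappa>1$. Here $p_\kappa>2$ solves $\kappa\max_{0\le\tau\le1}(\tau-\tau^{p-1})/(1+\tau^p)=1$. The lower bounds are attained by scalar linear-quadratic problems with smooth kernels. For $\kappa>1$ and possibly unbounded kernels, the system is well-posed in $L^p$ for $2\le p<p_\kappa$, and the exponent is optimal. We construct a kernel with one singular point for which the free term $x(t)=t$ admits no solution in $L^{p_\kappa}(0,1)$, hence no continuous solution. We also construct a smooth kernel on the half-line for which uniqueness fails in every $L^p$ with $p>p_\kappa$.

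\medskip
\noindent{\bf Keywords.} forward-backward Volterra integral equation, monotonicity condition, singular kernel, long horizon, critical exponent.

\medskip
\noindent{\bf AMS subject classifications.} 45D05, 45M10, 47H05, 49K21.

\section{Introduction}

Optimal control of dynamics with memory leads to a forward Volterra equation coupled with a backward one. To see the form of the coupling, take the state equation and the cost
$$
X(t)=x(t)+\int_0^tB(t,s)u(s)ds,\qquad \int_0^T\big[Q(t,X(t))+R(t,u(t))\big]dt,
$$
where $X$ takes values in $\R^n$ and $u$ in $\R^m$. Let $Q$ and $R$ be smooth, with $Q(t,\cdot)$ convex and $R(t,\cdot)$ strongly convex. The gradient of the cost is $R_u(t,u(t))+P(t)$, where $P(t)=\int_t^TB(s,t)^\top Q_x(s,X(s))ds$. Put $\Phi=Q_x$, and let $u=-\Psi(t,P)$ solve $R_u(t,u)+P=0$. Allowing a second free term $y$, we arrive at the forward-backward Volterra integral equation (FBVIE, for short)
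\begin{equation}\label{main}
\left\{\begin{aligned}
X(t)&=x(t)-\int_0^tB(t,s)\Psi(s,P(s))ds,\\
P(t)&=y(t)+\int_t^TB(s,t)^\top\Phi(s,X(s))ds.
\end{aligned}\right.
\end{equation}
A drift kernel and a terminal cost will be added in Example \ref{ex:drift}. The simplest case is the scalar linear-quadratic (LQ, for short) problem with cost $\frac12\int_0^T(X^2+u^2)dt$, for which
\begin{equation}\label{LQ}
X(t)=x(t)-\int_0^tB(t,s)P(s)ds,\qquad P(t)=\int_t^TB(s,t)X(s)ds.
\end{equation}

Coupled Volterra systems were solved on short intervals by Hamaguchi \cite{Ham}, and in the LQ case by Wang, Yong, and Zhou \cite{WYZ}. For nonlinear systems on arbitrary finite intervals, Li, Wang, and Yong \cite{LWY} extended the method of continuation of \cite{HP,Yong,PW}. If we omit the dependence on $X(T)$, which they also allow, their system is
\begin{equation}\label{general}
\left\{\begin{aligned}
X(t)&=x(t)+\int_0^tf\Big(t,s,X(s),Y(s),\int_s^TK(s,r)Y(r)dr\Big)ds,\\
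Y(t)&=h(t,X(t))+\int_t^Tg(t,s,X(s),Y(s))ds,
\end{aligned}\right.
\end{equation}
and their non-local monotonicity condition is
\begin{equation}\label{MC}
\int_t^T\langle\widehat Y(s),\widehat f(s,t)\rangle ds-\Big\langle\widehat h(t)+\int_t^T\widehat g(t,s)ds,\widehat X(t)\Big\rangle\le-\gamma|\widehat X(t)|^2.
\end{equation}
Here $\gamma>0$, and hats denote differences along any two pairs of continuous paths. Under \eqref{MC} and continuity and Lipschitz assumptions, they obtain a unique continuous solution, however strong the coupling is. For smooth $B$, system \eqref{LQ} is a case of \cite[Example 4.1]{LWY}, with $Y=X$. The left side of \eqref{MC} is then $-|\int_t^TB(s,t)\widehat Y(s)ds|^2-|\widehat X(t)|^2$, so $\gamma=1$.

One would like to improve this theorem in two directions. Control over long periods calls for estimates that are uniform in $T$. Fractional models call for unbounded kernels, which are well studied for a single forward or backward equation \cite{GLS,LY,WZ}. In both directions it is natural to bound the total weight of the memory:
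\begin{equation}\label{Schur}
\int_0^t|B(t,s)|ds\le\kappa,\qquad\int_t^T|B(s,t)|ds\le\kappa\qquad\text{for all }t.
\end{equation}
This makes both integrals in \eqref{main} act boundedly on bounded functions. If $\Phi$ and $\Psi$ are $1$-Lipschitz and $\kappa<1$, the contraction principle gives both improvements without any monotonicity. This leaves the following questions.

\medskip
(i) \emph{For $\kappa\ge1$, does monotonicity give pointwise bounds that are uniform in $T$? If not, how fast do the best bounds grow?}

\medskip
(ii) \emph{For singular kernels, does monotonicity give a continuous solution? If not, how integrable is the solution?}

\medskip
We answer both for firmly nonexpansive $\Phi$ and $\Psi$. After a change of units, this class contains the control problems above whenever $Q_x$ is Lipschitz and $R$ is strongly convex, uniformly in $t$. The answers are governed by
\begin{equation}\label{Mp}
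M_p=\max_{0\le\tau\le1}\frac{\tau-\tau^{p-1}}{1+\tau^p},\qquad 2\le p<\infty.
\end{equation}
This function is continuous and strictly increasing, with $M_2=0$ and $M_p\to1$ as $p\to\infty$. Hence for $\kappa>1$ there is a unique $p_\kappa\in(2,\infty)$ with
$$
\kappa M_{p_\kappa}=1.
$$
Both improvements fail for every $\kappa\ge1$, that is, as soon as the contraction principle stops applying. For kernels bounded by one, the best stability constant grows like $\log T/\log\log T$ if $\kappa=1$, and like $T^{1/p_\kappa}$ if $\kappa>1$. For singular kernels on a finite interval and $\kappa>1$, bounded data give a solution in weak $L^{p_\kappa}$, which need not lie in $L^{p_\kappa}$.

For instance, $M_4=1/\sqrt8$: with $v=\tau^{-1}-\tau$, the quotient in \eqref{Mp} equals $v/(v^2+2)$. So for $\kappa=\sqrt8$ there is one LQ problem, with a smooth bounded kernel and $x\equiv1$, whose optimal state at a fixed time has order $T^{1/4}$. This happens although the zero control keeps the state equal to $1$. No system in our class with the same bounds grows faster.

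The main task is to make the two sides match. We insert a weight into the duality argument behind \eqref{MC}, and truncate it so that some dissipation remains at the critical exponent. The equality case of the resulting estimate shows how to build the kernel.

Section \ref{sec:main} states the results and relates them to earlier work. Section \ref{sec:stab} proves the upper and lower bounds. Section \ref{sec:ex} treats the half-line, singular kernels, convolution kernels, and terminal costs.

\section{Preliminaries and the main results}\label{sec:main}

Let $I=[0,T]$ if $T<\infty$, and $I=[0,\infty)$ if $T=\infty$. Vectors carry the Euclidean norm and matrices the operator norm. We write $Z=(X,P)$ and $z=(x,y)$, and regard such pairs as functions on the disjoint union $\Omega$ of two copies of $I$. Thus
$$
\|Z\|_p^p=\|X\|_p^p+\|P\|_p^p,\qquad\|Z\|_\infty=\max\{\|X\|_\infty,\|P\|_\infty\}.
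$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. Our assumptions are as follows.

\medskip\noindent{\bf(H1)} The maps $\Phi:I\times\R^n\to\R^n$ and $\Psi:I\times\R^m\to\R^m$ are measurable and vanish when the second argument is zero. They are firmly nonexpansive: for $\Theta=\Phi,\Psi$ and all $t,a,b$,
$$
|\Theta(t,a)-\Theta(t,b)|^2\le\langle\Theta(t,a)-\Theta(t,b),a-b\rangle.
$$

\noindent{\bf(H2)} The kernel $B:I^2\to\R^{n\times m}$ is measurable, vanishes for $s>t$, and satisfies \eqref{Schur} with a constant $\kappa>0$.

\medskip
The gradient of a convex function is firmly nonexpansive as soon as it is $1$-Lipschitz \cite{BH}. So is the map $\Psi$ of the introduction when $R(t,\cdot)$ is $1$-strongly convex. Nonzero values at the origin can be moved into $z$. If only $\Phi/\ell_1$ and $\Psi/\ell_2$ satisfy (H1), then passing to the unknown $\sqrt{\ell_2/\ell_1}\,P$ gives a system that satisfies (H1) and has kernel $\sqrt{\ell_1\ell_2}\,B$.

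Under (H1)--(H2), each $z\in L^2$ determines a unique solution $Z\in L^2$ (Lemma \ref{lem:L2}). For $T<\infty$, let $S_\kappa(T)$ be the smallest constant such that
$$
\|Z_1-Z_2\|_\infty\le S_\kappa(T)\|z_1-z_2\|_\infty
$$
for all bounded $z_1,z_2$ and all systems \eqref{main} on $[0,T]$, of any dimensions, that satisfy (H1), (H2), and $|B|\le1$. By a linear change of time, the corresponding constant for $|B|\le L$ is $S_\kappa(LT)$.

\begin{theorem}\label{thm:growth}
Fix $\kappa>0$. For all sufficiently large $T$,
$$
S_\kappa(T)\asymp\begin{cases}1,&\kappa<1,\\ \log T/\log\log T,&\kappa=1,\\ T^{1/p_\kappa},&\kappa>1.\end{cases}
$$
For each $\kappa\ge1$ there are a time $t_0$ and a smooth scalar kernel on the half-line, satisfying {\rm(H2)} and $|B|\le1$ and having bounded derivatives of every order, with the following property. The solution $X^T$ of \eqref{LQ} on $[0,T]$ with $x\equiv1$ satisfies $X^T(t_0)\asymp S_\kappa(T)$ for all large $T$.
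\end{theorem}

The next result needs no pointwise bound on the kernel.

\begin{theorem}\label{thm:Lp}
Let {\rm(H1)--(H2)} hold, with $T\le\infty$.

{\rm(i)} Let $2\le p<\infty$ and $\kappa M_p<1$. For each $z\in L^p$, system \eqref{main} has a unique solution in $L^p$, and
$$
\|Z_1-Z_2\|_p\le\Big(1+\frac{\kappa}{1-\kappa M_p}\Big)\|z_1-z_2\|_p.
$$

{\rm(ii)} Let $\kappa>1$. There is at most one solution in $L^{p_\kappa}$. If $T<\infty$ and $z$ is bounded, the $L^2$-solution satisfies
$$
\operatorname{meas}\{|Z|>r\}\le CT\big(\|z\|_\infty/r\big)^{p_\kappa},\qquad r>0.
$$
\end{theorem}

The exponent is optimal already for the scalar LQ system.

\begin{theorem}\label{thm:ex}
The following hold for \eqref{LQ}, in each case with kernels satisfying {\rm(H2)}.

{\rm(i)} Let $\kappa\ge1$, $T=\infty$, and $x=0$. For the kernel of Theorem \ref{thm:growth} there is a nonzero bounded smooth solution. If $\kappa>1$, it is $O(t^{-1/p_\kappa})$ as $t\to\infty$, so it lies in $L^p$ for every $p>p_\kappa$.

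{\rm(ii)} Let $\kappa\ge1$ and $T=1$. There is a kernel, smooth except at $(0,0)$, such that both integral operators in \eqref{LQ} map $C[0,1]$ into itself, but some $x\in C[0,1]$ admits no bounded solution. If $\kappa>1$, one can take $x(t)=t$, and there is no solution with $X\in L^{p_\kappa}$.

{\rm(iii)} Let $2<p<\infty$, $\kappa M_p\ge1$, and $T=1$. The ratio $\|X\|_p/\|x\|_p$ is unbounded as $x\ne0$ ranges over smooth functions and $B(t,s)=b(t-s)$ ranges over smooth nonnegative convolution kernels.
\end{theorem}

\begin{remark}
Nothing here contradicts \cite{LWY}, where $T$ is fixed and the kernels are continuous. Solvability in $L^2$ is standard monotone operator theory, and we claim no novelty for it. A Hilbert space approach to stochastic forward-backward systems without memory, on finite intervals, was recently given by Keyworth \cite{Key}. We know of no earlier determination of the growth in $T$, or of the critical integrability, for coupled FBVIEs. The number $p_\kappa$ plays the role that the exponent of Meyers \cite{Mey} plays for elliptic equations.
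\end{remark}

\begin{remark}
The closest earlier counterexamples come from operator theory. Tessera \cite{Tes} showed, using the random walk on a tree, that a symmetric matrix with bounded absolute row sums can be invertible on $\ell^2$ but not on $\ell^\infty$. Our blocks of geometrically growing length imitate the spheres of a tree. For convolutions, related effects are known from the Wiener--Pitt phenomenon; see \cite{Zaf,Nik}. In the opposite direction, for matrices with a fixed summable off-diagonal majorant, stability in $\ell^p$ does not depend on $p$; see \cite{SS}. What we add is the exact exponent for every $\kappa>1$, the endpoint estimates, and the exact growth rates. The upper bounds hold for nonlinear systems, and the examples are Volterra control problems.

The constant $M_p$ is known as the numerical radius of the quarter-turn on real two-dimensional $\ell^p$; see \cite{MMP}. Reducing an $L^p$-estimate to a two-point inequality is a standard device for symmetric Markov semigroups \cite{LP}, and truncated powers are familiar from Moser's iteration.
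\end{remark}

\section{Stability}\label{sec:stab}

\subsection{The unweighted estimate and a comparison with differential equations}

Let $\cB$ be the integral operator with kernel $B$, and put
$$
F(Z)=\big(\Phi(\cdot,X),\Psi(\cdot,P)\big),\qquad\cJ(V_1,V_2)=(\cB V_2,-\cB^*V_1).
$$
Then \eqref{main} reads
\begin{equation}\label{abstract}
Z+\cJ F(Z)=z.
\end{equation}
The kernel $J$ of $\cJ$ on $\Omega\times\Omega$ satisfies
\begin{equation}\label{skew}
J(\omega',\omega)=-J(\omega,\omega')^\top,\qquad\int_\Omega|J(\omega,\omega')|d\omega'\le\kappa.
\end{equation}
By Schur's test, the operators with kernels $J$ and $|J|$ have norm at most $\kappa$ on every $L^q$, $1\le q\le\infty$. For two solutions, write $\widehat Z=Z_1-Z_2$, $\widehat z=z_1-z_2$, $V=F(Z_1)-F(Z_2)$, and $v=|V|$. By (H1), almost everywhere on $\Omega$,
\begin{equation}\label{pointwise}
\widehat Z=\widehat z-\cJ V,\qquad v^2\le\langle\widehat z,V\rangle-\langle\cJ V,V\rangle.
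\end{equation}

\begin{lemma}\label{lem:L2}
Under {\rm(H1)--(H2)}, equation \eqref{abstract} has a unique solution in $L^2$ for every $z\in L^2$, and
\begin{equation}\label{energy}
\|v\|_2^2\le\int_\Omega\langle\widehat z,V\rangle.
\end{equation}
\end{lemma}

\begin{proof}
We use the classical loop transformation \cite{Zam}. By (H1), the map $N=2F-\mathrm{id}$ is $1$-Lipschitz on $L^2$. Since $\cJ$ is skew-adjoint, $2+\cJ$ is invertible, and
$$
\|(2+\cJ)U\|_2^2=4\|U\|_2^2+\|\cJ U\|_2^2\ge(1+4\kappa^{-2})\|\cJ U\|_2^2.
$$
Hence $(2+\cJ)^{-1}\cJ$ has norm less than one. Equation \eqref{abstract} is equivalent to $Z=(2+\cJ)^{-1}(2z-\cJ N(Z))$, whose right side is a contraction. Integrating \eqref{pointwise} gives \eqref{energy}.
\end{proof}

If $|B|\le1$, each row of $J$ has $L^2$-norm at most $\sqrt\kappa$. Thus, for $T<\infty$, bounded data give bounded solutions, and $S_\kappa(T)\le1+\sqrt{2\kappa T}$.

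\begin{remark}\label{rem:half}
The same reasoning applies to the general system \eqref{general} under \eqref{MC}. Suppose that $h(t,\cdot)$ is uniformly Lipschitz. Suppose that $|K(s,t)|$ and the Lipschitz constants of $f(t,s,\cdot)$ and $g(s,t,\cdot)$ are dominated by a bounded kernel satisfying (H2). Suppose also that the Lipschitz constant of $g(s,t,x,\cdot)$ is dominated by a kernel satisfying (H2) with a constant less than one. Let $C$ depend on these bounds and on $\gamma$.

For two solutions, the backward equation gives $\|\widehat Y\|_q\le C\|\widehat X\|_q$ for $q=2,\infty$. Integrating \eqref{MC} gives $\gamma\|\widehat X\|_2^2\le\int_0^T\langle\widehat x,\widehat Y\rangle dt$. The forward equation and the Cauchy--Schwarz inequality then yield
$$
\|\widehat X\|_\infty+\|\widehat Y\|_\infty\le C(1+\sqrt T)\|\widehat x\|_\infty.
$$
Since $p_\kappa\to2$ as $\kappa\to\infty$, Theorem \ref{thm:growth} shows that no exponent below $1/2$ is valid throughout this class.
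\end{remark}

The growth is not caused by strong coupling alone. If $B(t,s)=\kappa e^{-(t-s)}$ for $s\le t$ and $x$ is continuous, then \eqref{LQ} reduces to a differential equation. Indeed, $W=x-X$ solves
$$
-W''+(1+\kappa^2)W=\kappa^2x,\qquad W(0)=0,\quad W'(T)+W(T)=0.
$$
The maximum principle gives $\|X\|_\infty\le2\|x\|_\infty$ for all $\kappa$ and $T$.

\subsection{Finding a weight}

For $p>2$ and $\lambda>0$, set
$$
w(a)=\min\{a,\lambda\}^{p-2},\qquad E(a)=w(a)a^2,\qquad a\ge0.
$$
We shall multiply \eqref{pointwise} by $w(v)$. The term containing $\cJ$ then no longer integrates to zero, and the next lemma controls it.

\begin{lemma}\label{lem:two}
For all $a,b\ge0$,
$$
|w(a)-w(b)|\,ab\le M_p\big(E(a)+E(b)\big).
$$
If $\max\{a,b\}\ge2\lambda/M_p$, the same holds with $M_p/2$ in place of $M_p$.
\end{lemma}

\begin{proof}
We may assume $a\ge b>0$. Put $\tau=b/a$ and $\sigma=w(b)/w(a)$, so that $\tau^{p-2}\le\sigma\le1$. Then
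$$
\frac{(w(a)-w(b))ab}{E(a)+E(b)}=\frac{\tau(1-\sigma)}{1+\sigma\tau^2}\le\frac{\tau-\tau^{p-1}}{1+\tau^p}\le M_p.
$$
Let $a\ge2\lambda/M_p$. If $b\ge\lambda$, the quotient is zero. Otherwise it is at most $\tau<M_p/2$.
\end{proof}

\begin{proposition}\label{prop:weight}
Let {\rm(H1)--(H2)} hold, let $p>2$, and let $Z_1,Z_2$ be solutions in $L^q$ for some $q\in[2,p]$. For every $\lambda>0$,
\begin{equation}\label{weighted}
(1-\kappa M_p)\int_\Omega E(v)+\frac{\kappa M_p}{2}\lambda^{p-2}\int_{\{v\ge2\lambda/M_p\}}v^2\le\int_\Omega w(v)v|\widehat z|.
\end{equation}
\end{proposition}

\begin{proof}
We have $V,\widehat z\in L^q$ and $w(v)v\le\lambda^{p-q}v^{q-1}\in L^{q/(q-1)}$, so all the integrals below converge absolutely. Let a prime denote evaluation at $\omega'$. By \eqref{skew},
$$
\int_\Omega w(v)\langle\cJ V,V\rangle=\frac12\iint\big(w(v)-w(v')\big)\langle J(\omega,\omega')V',V\rangle\,d\omega\,d\omega'.
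$$
Put $\chi(a)=M_p$ for $a<2\lambda/M_p$, and $\chi(a)=M_p/2$ otherwise. By Lemma \ref{lem:two}, the absolute value of the last expression is at most
$$
\frac12\iint|J(\omega,\omega')|\big[\chi(v)E(v)+\chi(v')E(v')\big]d\omega\,d\omega'\le\kappa\int_\Omega\chi(v)E(v).
$$
Hence \eqref{pointwise} gives $\int_\Omega(1-\kappa\chi(v))E(v)\le\int_\Omega w(v)v|\widehat z|$. This is \eqref{weighted}, because $E(v)=\lambda^{p-2}v^2$ wherever $v\ge2\lambda/M_p$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
(i) We claim that two solutions in $L^q$, $2\le q\le p$, satisfy
\begin{equation}\label{vp}
\|v\|_p\le\frac{\|\widehat z\|_p}{1-\kappa M_p}.
\end{equation}
For $p=2$ this follows from \eqref{energy}. For $p>2$, the bound $w(v)\le v^{p-2}$ implies $(w(v)v)^{p/(p-1)}\le E(v)$. So \eqref{weighted} and H\"older's inequality give
$$
(1-\kappa M_p)\Big(\int_\Omega E(v)\Big)^{1/p}\le\|\widehat z\|_p.
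$$
Letting $\lambda\to\infty$ proves the claim.

Since $\widehat Z=\widehat z-\cJ V$, the stated estimate and uniqueness follow. If $z\in L^2\cap L^p$, comparison with the zero solution shows that the solution of Lemma \ref{lem:L2} lies in $L^p$. Existence for all $z\in L^p$ follows by density and the estimate.

(ii) Let $p=p_\kappa$ and take $\lambda=r/(2\kappa)$. The first term of \eqref{weighted} vanishes, and we get
\begin{equation}\label{critical}
\int_{\{v\ge r\}}v^2\le Cr^{2-p}\int_\Omega v^{p-1}|\widehat z|,\qquad r>0.
\end{equation}
If $\widehat z=0$, this forces $v=0$ and hence $\widehat Z=0$. This proves uniqueness in $L^p$.

Now let $T<\infty$, and let $Z_1,Z_2$ be $L^2$-solutions with bounded data. Condition (H1) is preserved when $F$ is replaced by $a^{-1}F(a\,\cdot)$ with $a>0$, so we may assume $\|\widehat z\|_\infty=1$. Apply \eqref{vp} with the exponent $\max\{2,p-1\}<p$. Together with H\"older's inequality, it gives $\int_\Omega v^{p-1}\le CT$. Hence $V_r=V\mathbf 1_{\{v\ge r\}}$ satisfies
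\begin{equation}\label{tail}
\|V_r\|_2^2\le CTr^{2-p},\qquad|\widehat Z|\le(1+\kappa)r+|\cJ V_r|\qquad(r\ge1).
\end{equation}
By Chebyshev's inequality,
$$
\operatorname{meas}\{|\widehat Z|>(2+\kappa)r\}\le\kappa^2r^{-2}\|V_r\|_2^2\le CTr^{-p}\qquad(r\ge1).
$$
For $r<1$ the same bound holds because $\Omega$ has measure $2T$. Take $z_2=0$ to finish.
\end{proof}

\begin{proposition}\label{prop:upper}
The upper bounds for $S_\kappa(T)$ in Theorem \ref{thm:growth} hold.
\end{proposition}

\begin{proof}
Let $|B|\le1$ and $\|\widehat z\|_\infty=1$. If $\kappa<1$, then $\|\widehat Z\|_\infty\le1+\kappa\|\widehat Z\|_\infty$, which suffices.

If $\kappa>1$ and $p=p_\kappa$, then \eqref{tail} gives
$$
|\cJ V_r|\le\|V_r\|_1\le r^{-1}\|V_r\|_2^2\le CTr^{1-p}.
$$
Choosing $r=T^{1/p}$ in \eqref{tail} yields $\|\widehat Z\|_\infty\le CT^{1/p}$.

Let $\kappa=1$. Each row of $J$ has norm at most one in $L^1$ and in $L^\infty$, hence in every $L^q$. By \eqref{vp},
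$$
\|\widehat Z\|_\infty\le1+\frac{(2T)^{1/p}}{1-M_p}\qquad\text{for every }p\ge2.
$$
Moreover,
$$
1-M_p\ge\min_{0\le\tau\le1}(1-\tau+\tau^{p-1})\ge\frac{\log p}{4p}.
$$
Indeed, $\tau^{p-1}\ge p^{-1/2}$ if $\tau\ge p^{-1/(2p)}$, and otherwise $1-\tau\ge(\log p)/(4p)$. Take $p=\log T$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

For the untruncated weight, equality in Lemma \ref{lem:two} holds when the ratio of the two values is a maximizer $\tau$ in \eqref{Mp}. This suggests a chain of blocks on which the solution has sizes $1,\tau,\tau^2,\dots$, with equal $L^p$-mass on each block. We now arrange such a chain so that its kernel is smooth and of Volterra type.

Fix $\kappa\ge1$. If $\kappa>1$, let $p=p_\kappa$, choose a maximizer $\tau\in(0,1)$ in \eqref{Mp}, and put
$$
e_j=4\kappa\tau^{-p(j+1)}\quad(j\ge-1),\qquad\alpha=\frac\kappa{1+\tau^p},\qquad\Lambda=\alpha\tau.
$$
The equation $\kappa M_p=1$ then says that
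\begin{equation}\label{Lambda}
\Lambda-1=\alpha\tau^{p-1},\qquad\text{and hence}\qquad\Lambda^2=\Lambda+\alpha^2\tau^p.
\end{equation}
If $\kappa=1$, put $e_j=4((j+2)!)^2$ for $j\ge-1$, and $\alpha=\Lambda=1$. In both cases, set
$$
\mu_j=e_{j-1}+e_j,\qquad c_j=\frac{\kappa e_j}{\mu_j\mu_{j+1}}\quad(j\ge0),\qquad c_{-1}=0.
$$
Terms containing $c_{-1}$ are understood to be zero. We have $\mu_j\ge8\kappa$, $c_j\le1$, and $\prod_j(1-4/\mu_j)>0$. For $j\ge0$,
\begin{equation}\label{ratios}
(c_j\mu_{j+1},\ c_j\mu_j)=\begin{cases}(\alpha,\ \alpha\tau^p),&\kappa>1,\\[1mm]
\Big(\dfrac1{1+(j+2)^{-2}},\ \dfrac1{1+(j+3)^2}\Big),&\kappa=1.\end{cases}
\end{equation}

Partition the half-line into intervals $I_j$ of length $\mu_j$, placed from left to right in the order
$$
I_1,\ I_0,\ I_3,\ I_2,\ I_5,\ I_4,\ \dots
$$
The intervals with $j<2k$ fill $[0,T_k]$, where $T_k=\sum_{j<2k}\mu_j$. Choose smooth $\varphi_j$, compactly supported in the interior of $I_j$, such that $|\varphi_j|\le1$, with equality on $I_j$ outside a set of measure at most $4$. Using translates of fixed cutoffs, we make each derivative bounded uniformly in $j$. Two choices will be needed:
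\begin{itemize}
\item \emph{positive profiles}, with $\varphi_j\ge0$;
\item \emph{odd profiles}, with $\varphi_j$ odd about the midpoint of $I_j$ and nonnegative to its right.
\end{itemize}
For either choice, define
\begin{equation}\label{kernel}
B(t,s)=\sum_{j\text{ even}}\varphi_j(t)\big[c_{j-1}\varphi_{j-1}(s)-c_j\varphi_{j+1}(s)\big].
\end{equation}
For even $j$, the intervals $I_{j\pm1}$ lie to the left of $I_j$, so $B(t,s)=0$ for $s>t$. The kernel is smooth with bounded derivatives, and $|B|\le1$. At a point of $I_j$, each integral in \eqref{Schur} is at most
$$
c_{j-1}\mu_{j-1}+c_j\mu_{j+1}\le\kappa(e_{j-1}+e_j)/\mu_j=\kappa.
$$
Thus (H2) holds on the half-line and on every $[0,T]$.

For a given horizon $T$, put $\nu_j=\int_0^T\varphi_j^2$ and
$$
(\xi_j,\eta_j)=\Big(\int_0^TX\varphi_j,\int_0^Tx\varphi_j\Big)\ \text{ for even }j,\qquad
(\xi_j,\eta_j)=\Big(\int_0^TP\varphi_j,\,0\Big)\ \text{ for odd }j.
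$$
System \eqref{LQ} with the kernel \eqref{kernel} is
\begin{equation}\label{expanded}
X=x+\sum_{j\text{ even}}(c_j\xi_{j+1}-c_{j-1}\xi_{j-1})\varphi_j,\qquad
P=\sum_{j\text{ odd}}(c_j\xi_{j+1}-c_{j-1}\xi_{j-1})\varphi_j.
\end{equation}
Testing against $\varphi_j$ gives
\begin{equation}\label{chain}
\xi_j-\nu_j(c_j\xi_{j+1}-c_{j-1}\xi_{j-1})=\eta_j,\qquad j\ge0.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $k\ge1$ and $T_k\le T<T_{k+1}$. Let $x\in L^2(0,T)$ be such that all $\eta_j\ge0$. Then, for either choice of profiles,
$$
\xi_0\ge c\,\Lambda^{-2k}\sum_{j<2k}\alpha^j\frac{\eta_j}{\mu_j}.
$$
\end{lemma}

\begin{proof}
Let $N=2k+1$, so that $\nu_j=\xi_j=0$ for $j>N$. Put $\delta_j=\nu_j\nu_{j+1}c_j^2$, and define
$$
D_{N+2}=D_{N+1}=1,\qquad D_j=D_{j+1}+\delta_jD_{j+2}\quad(0\le j\le N).
$$
Let $\Pi_j=\prod_{l<j}\nu_lc_l$. Multiply \eqref{chain} by $\Pi_jD_{j+1}$ and sum over $0\le j\le N$. For $1\le j\le N$, the coefficient of $\xi_j$ is $\Pi_j(D_{j+1}-D_j+\delta_jD_{j+2})=0$. The coefficient of $\xi_0$ is $D_1+\delta_0D_2=D_0$. Since all $D_j\ge1$,
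$$
D_0\xi_0=\sum_{j\le N}\Pi_jD_{j+1}\eta_j\ge\sum_{j<2k}\Pi_j\eta_j.
$$
For $l<2k$ we have $\nu_l\ge\mu_l-4$. Hence \eqref{ratios} gives, for $j<2k$,
$$
\Pi_j\ge c\prod_{l<j}c_l\mu_l=c\,\frac{\mu_0}{\mu_j}\prod_{l<j}c_l\mu_{l+1}\ge c\,\frac{\alpha^j}{\mu_j}.
$$

It remains to show $D_0\le C\Lambda^{2k}$. We have $\delta_j\le(c_j\mu_{j+1})(c_j\mu_j)$. If $\kappa>1$, then $\delta_j\le\alpha^2\tau^p$, and \eqref{Lambda} gives $D_j\le\Lambda^{N+2-j}$ by downward induction. If $\kappa=1$, then $\delta_j\le(j+3)^{-2}$ and $D_j\le(1+\delta_j)D_{j+1}$, so $D_0\le C$.
\end{proof}

We can now complete the proof of the growth law.

\begin{proof}[Proof of Theorem \ref{thm:growth}]
By Proposition \ref{prop:upper}, only the lower bounds remain. The choice $B=0$ gives $S_\kappa(T)\ge1$, which settles $\kappa<1$.

Let $\kappa\ge1$. Take \eqref{kernel} with positive profiles, $x\equiv1$, and $T_k\le T<T_{k+1}$ with $k\ge2$. All $\eta_j$ are nonnegative, and $\eta_j\ge\mu_j/2$ for even $j<2k$.

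If $\kappa>1$, keep only the term $j=2k-2$ in Lemma \ref{lem:chain}. Since $T_{k+1}\le C\tau^{-2kp}$, we get
$$
\xi_0\ge c(\alpha/\Lambda)^{2k}=c\tau^{-2k}\ge cT^{1/p}.
$$
If $\kappa=1$, the lemma gives $\xi_0\ge ck$. Here $\log T\le\log T_{k+1}\le Ck\log k$, and so $\xi_0\ge c\log T/\log\log T$.

Fix $t_0$ with $\varphi_0(t_0)=1$. By \eqref{expanded} and \eqref{chain},
$$
X^T(t_0)=1+c_0\xi_1=1+(\xi_0-\eta_0)/\nu_0,
$$
where $\eta_0$ and $\nu_0$ do not depend on $T$. So $X^T(t_0)$ obeys the same lower bounds for large $T$. Finally, comparison with the zero solution gives $X^T(t_0)\le S_\kappa(T)$.
\end{proof}

\section{Examples}\label{sec:ex}

The first three examples prove the three parts of Theorem \ref{thm:ex}. The first two use the notation of Subsection \ref{sec:lower}.

\begin{example}[Non-uniqueness on the half-line]\label{ex:half}
Take \eqref{kernel} with either choice of profiles, $T=\infty$, and $x=0$. Put $\zeta_0=1$, and define $\zeta_1,\zeta_2,\dots>0$ successively by
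\begin{equation}\label{zeta}
c_j\nu_{j+1}\zeta_{j+1}=\zeta_j+c_{j-1}\nu_{j-1}\zeta_{j-1},\qquad j\ge0.
\end{equation}
The smooth functions
$$
X=\sum_{j\text{ even}}\zeta_j\varphi_j,\qquad P=\sum_{j\text{ odd}}\zeta_j\varphi_j
$$
have $\xi_j=\nu_j\zeta_j$, so they solve \eqref{expanded}. Let $\rho_j=\nu_j/\mu_j\in[1-4/\mu_j,1]$.

If $\kappa=1$, then \eqref{ratios} gives $\zeta_{j+1}\le(1+Cj^{-2})\max\{\zeta_j,\zeta_{j-1}\}$ for $j\ge1$. Hence the solution is bounded.

If $\kappa>1$, put $\theta_j=\tau^{-j}\zeta_j$. By \eqref{Lambda} and \eqref{ratios},
$$
\Lambda\rho_{j+1}\theta_{j+1}=\theta_j+(\Lambda-1)\rho_{j-1}\theta_{j-1},\qquad j\ge1.
$$
Therefore
$$
\rho_{j-1}\min\{\theta_j,\theta_{j-1}\}\le\theta_{j+1}\le\rho_{j+1}^{-1}\max\{\theta_j,\theta_{j-1}\}.
$$
Since $\prod_j\rho_j>0$, we obtain
\begin{equation}\label{zetasize}
\zeta_j\asymp\tau^j\asymp\mu_j^{-1/p}.
\end{equation}
As $I_j\subset[0,C\mu_j]$, it follows that $|X(t)|+|P(t)|\le C(1+t)^{-1/p}$. This proves Theorem \ref{thm:ex}(i).
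\end{example}

\begin{example}[A singular kernel with no continuous solution]\label{ex:sing}
Take \eqref{kernel} with odd profiles. We first solve the problems on $[0,T_k]$, and then compress a sequence of them into $[0,1]$.

\emph{Step 1.} Let $\kappa>1$, and let $X_k$ solve \eqref{LQ} on $[0,T_k]$ with $x_k(t)=1+t/T_k$. If $\bar t_j$ is the midpoint of $I_j$, then for even $j<2k$,
$$
\eta_j=\frac1{T_k}\int_{I_j}|t-\bar t_j|\,|\varphi_j(t)|dt\ge\frac{\mu_j^2}{16T_k},
$$
because $|\varphi_j|=1$ on a set of measure at least $\mu_j/2$. Since $T_k\asymp\mu_{2k-2}\asymp\tau^{-2kp}$, the term $j=2k-2$ in Lemma \ref{lem:chain} gives $\xi_0\ge cT_k^{1/p}$.

For fixed $j$ and $k\to\infty$, the number $\eta_j$ stays bounded and $\nu_j$ is eventually equal to its half-line value. Divide \eqref{chain} by $\xi_0$ and compare with \eqref{zeta}. Induction on $j$ gives $\xi_j/\xi_0\to\nu_j\zeta_j/\nu_0$. For even $j<2k$, H\"older's inequality gives $\int_{I_j}|X_k|^p\ge|\xi_j|^p\mu_j^{1-p}$. By Fatou's lemma and \eqref{zetasize},
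$$
\liminf_{k\to\infty}\frac1{T_k}\int_0^{T_k}|X_k|^p\ge c\sum_{j\text{ even}}\zeta_j^p\mu_j=\infty.
$$
For each $l\ge1$, choose $k_l$ for which this average is at least $2^{l(p+1)}$.

If $\kappa=1$, use instead $x_k=\sum_{j<2k,\ j\text{ even}}\varphi_j$. Then $\eta_j=\nu_j\ge\mu_j/2$ for even $j<2k$, and Lemma \ref{lem:chain} gives $\|X_k\|_\infty\ge\xi_0/\mu_0\ge ck$. In this case choose $k_l=4^l$.

\emph{Step 2.} The affine map $a_l(t)=T_{k_l}(2^lt-1)$ takes $U_l=[2^{-l},2^{1-l}]$ onto $[0,T_{k_l}]$. Define
$$
\widetilde B(t,s)=2^lT_{k_l}B(a_l(t),a_l(s))\quad\text{on }U_l\times U_l,\qquad l\ge1,
$$
and $\widetilde B=0$ elsewhere in $[0,1]^2$. The change of variables preserves (H2). Each piece has compact support inside its square, so $\widetilde B$ is smooth away from $(0,0)$.

Every row and column of $\widetilde B$ has integral zero. Hence, for $u\in C[0,1]$, both integral operators produce functions that are continuous on $(0,1]$, vanish at $0$, and are bounded on $U_l$ by $\kappa\operatorname{osc}_{U_l}u$. This bound tends to zero, so both operators preserve $C[0,1]$.

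Let $x=2^{-l}x_{k_l}\circ a_l$ on $U_l$, and $x(0)=0$. This function is continuous, and for $\kappa>1$ it is exactly $x(t)=t$. The system splits into independent systems on the intervals $U_l$. By Lemma \ref{lem:L2}, every solution with $X\in L^2$ satisfies $X=2^{-l}X_{k_l}\circ a_l$ on $U_l$. If $\kappa>1$, then $\int_{U_l}|X|^p\ge1$ for every $l$, so $X\notin L^{p_\kappa}$. If $\kappa=1$, then $\|X\|_{L^\infty(U_l)}\ge c2^l$. This proves Theorem \ref{thm:ex}(ii).
\end{example}

\begin{example}[Convolution kernels]\label{ex:conv}
Let $2<p<\infty$ and $\kappa M_p\ge1$. Choose $\tau\in(0,1)$ with $\kappa(\tau-\tau^{p-1})=1+\tau^p$, and fix $\varepsilon>0$. As in constructions of Wiener--Pitt type, we use many rationally independent delays.

\emph{Step 1.} Let $S$ be the average over the $2d$ nearest neighbors in $\mathbb Z^d$. Put $u(k)=(i\tau)^{o(k)}$, where $o(k)$ is the number of odd coordinates of $k$. Then
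$$
Su(k)=u(k)\,\frac1d\sum_{l=1}^dr(k_l),\qquad r(j)=\begin{cases}i\tau,&j\text{ even},\\-i/\tau,&j\text{ odd}.\end{cases}
$$
Give the box $\Gamma_N=\{1,\dots,2N\}^d$ the probability proportional to $|u|^p$. The variables $r(k_l)$ are then independent and bounded. Their common law does not depend on $N$ or $d$, and its mean is
$$
i\,\frac{\tau-\tau^{p-1}}{1+\tau^p}=\frac i\kappa.
$$
By the law of large numbers, $\|(S-i/\kappa)u\|_{\ell^p(\Gamma_N)}/\|u\|_{\ell^p(\Gamma_N)}\to0$ as $d\to\infty$, uniformly in $N$.

Let $u_N=u\mathbf 1_{\Gamma_N}$. For fixed $d$, the function $Su_N-\mathbf 1_{\Gamma_N}Su$ is bounded by one and supported on $O(N^{d-1})$ sites, while $\|u_N\|_p^p\ge N^d$. Also, $1+\kappa^2S^2=\kappa^2(S+i/\kappa)(S-i/\kappa)$ and $\|S\|\le1$. Choosing first $d$ and then $N$ large, we obtain
$$
\|(1+\kappa^2S^2)u_N\|_p<\varepsilon\|u_N\|_p.
$$

\emph{Step 2.} Choose $h\in\R^d$ with rationally independent coordinates, and let $\sigma=\frac1{2d}\sum_l(\delta_{h_l}+\delta_{-h_l})$. Choose a nonzero $\phi\in C_c^\infty(\R)$ whose translates by $k\cdot h$, for $k\in\{-1,\dots,2N+2\}^d$, have disjoint supports. Then $U=\sum_ku_N(k)\phi(\cdot-k\cdot h)$ satisfies
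$$
\|U+\kappa^2\sigma*\sigma*U\|_p<\varepsilon\|U\|_p.
$$
Mollifying $\kappa\sigma$ at a small enough scale gives an even function $0\le b_0\in C_c^\infty(\R)$, of integral $\kappa$, with $\|U+b_0*b_0*U\|_p<\varepsilon\|U\|_p$.

Let $(-L,L)$ contain the supports of $U$ and $b_0$. Put $b=b_0(\cdot-L)$, $X=U(\cdot-3L)$, and $T=6L$. The kernel $b(t-s)$ satisfies (H2). The supports are such that no convolution is cut off at $0$ or $T$, so $\cB\cB^*X=b_0*b_0*X$. Thus $(X,\cB^*X)$ solves \eqref{LQ} with a smooth free term $x$ satisfying $\|x\|_p<\varepsilon\|X\|_p$. Either the real or the imaginary part is a real solution with $\|x\|_p<2\varepsilon\|X\|_p$, and its free term is nonzero by Lemma \ref{lem:L2}. Rescaling time to $T=1$ proves Theorem \ref{thm:ex}(iii).
\end{example}

The last example carries the upper bounds over to the full Hamiltonian system of \cite[Example 4.1]{LWY}.

\begin{example}[A drift kernel and a terminal cost]\label{ex:drift}
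Let $T<\infty$ and assume (H1). Let $x$ be continuous, and let $A$ and $B$ be Volterra kernels that are continuous on $0\le s\le t\le T$. Write $\cA$ for the operator with kernel $A$, and consider
$$
\left\{\begin{aligned}
X&=x+\cA X-\cB\Psi(\cdot,P),\\
Y&=\Phi(\cdot,X)+A(T,\cdot)^\top G(X(T))+\cA^*Y,\\
P&=B(T,\cdot)^\top G(X(T))+\cB^*Y.
\end{aligned}\right.
$$
Assume that $|G(a)-G(b)|^2\le\ell\langle G(a)-G(b),a-b\rangle$ for some $\ell>0$. This holds when $G$ is the $\ell$-Lipschitz gradient of a convex terminal cost. Let $\bar B$ be the continuous kernel of $(1-\cA)^{-1}\cB$, so that
$$
\bar B(t,s)=B(t,s)+\int_s^tA(t,r)\bar B(r,s)dr.
$$
Suppose that $\bar B$ satisfies (H2) and $|\bar B|\le1$. We claim that two continuous solutions, with $Z_i=(X_i,P_i)$, satisfy
\begin{equation}\label{terminal}
\|Z_1-Z_2\|_\infty\le\big(1+\ell+\sqrt{\kappa\ell}\big)S_\kappa(T)\,\|(1-\cA)^{-1}(x_1-x_2)\|_\infty.
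\end{equation}

Eliminating $Y$ shows that $Z_i$ solves \eqref{main} with the kernel $\bar B$ and the free terms
$$
\bar x_i=(1-\cA)^{-1}x_i,\qquad y_i=\bar B(T,\cdot)^\top G(X_i(T)).
$$
Let $Z_3$ be the solution with free terms $(\bar x_2,y_1)$. It is continuous, and
$$
\delta:=\|Z_1-Z_3\|_\infty\le S_\kappa(T)\|\bar x_1-\bar x_2\|_\infty.
$$
Put $\pi=G(X_1(T))-G(X_2(T))$ and $V=(V_1,V_2)=F(Z_3)-F(Z_2)$. By \eqref{energy} and the forward equation at time $T$,
$$
\|V\|_2^2\le\Big\langle\pi,\int_0^T\bar B(T,s)V_2(s)ds\Big\rangle=-\langle\pi,X_3(T)-X_2(T)\rangle\le|\pi|\delta-\frac{|\pi|^2}\ell.
$$
Hence $|\pi|\le\ell\delta$ and $\|V\|_2\le\sqrt\ell\,\delta$. Finally, $\|Z_3-Z_2\|_\infty\le|\pi|+\sqrt\kappa\|V\|_2$, which proves \eqref{terminal}.
\end{example}

\section{Conclusion}

For systems satisfying (H1)--(H2), monotonicity gives well-posedness in $L^2$ for every strength of the coupling. For continuous solutions with singular kernels, and for pointwise bounds uniform in the horizon, it does not enlarge the range $\kappa<1$ of the contraction principle. For $\kappa>1$, the single number $p_\kappa$ determines what remains: the integrability of solutions, the uniqueness class on the half-line, and, for bounded kernels, the growth of the stability constant. Convolution kernels have the same threshold for $L^p$-estimates that are uniform over the class. We have not determined the growth in $T$ of the supremum-norm constant within the class of convolution kernels bounded by one; there Theorem \ref{thm:growth} gives only an upper bound.

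\end{document}
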